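# Nested blossoms and the anomalous correction in the Random Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-loop correction in the random link matching problem is a series over odd polygons. Lucibello, Parisi and Sicuro argued that this series must be cut off at length $\sqrt N$, which produces an anomalous $N^{-3/2}$ term. They left the cutoff unspecified. We ask what replaces the polygons at that length. For independent exponential costs on the complete graph, we show that they are replaced by Edmonds' nested blossoms, whose sum obeys a solvable Riccati equation. For this model we prove the expansion of the average optimal cost through order $N^{-3/2}$, and we obtain the anomalous coefficient as an explicit integral, equal to $-1.1646\ldots$

## I. Introduction

Give the edges of the complete graph $K_N$, $N$ even, independent exponential costs of mean one, and let $\mathcal E_N$ be the average cost of the cheapest perfect matching. Mézard and Parisi [1] predicted that $\mathcal E_N\to\pi^2/12$, and this follows from the work of Aldous [2]. The sharpest published bound that we know is due to Wästlund [3]: $\pi^2/12<\mathcal E_N<\pi^2/12+\ln N/N$. The replica method [4–6] predicts a correction $e_1/N$, with

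$$e_1=\sum_{E\ \rm odd}\frac1E\int_0^\infty {\rm tr}\,\mathsf H^E(t)\,dt,\qquad [\mathsf H(t)]_{uv}=\frac{\theta(u+v-2t)}{\sqrt{(1+e^u)(1+e^v)}}. \tag{1}$$

For $E=1$ the trace means the integral of the diagonal, and the term equals $\zeta(2)/2$.

Lucibello, Parisi and Sicuro [7] observed that $\mathsf H(0)$ has eigenvalue one, so that the terms of Eq. (1) decay only as $E^{-2}$. They cut the series off with an unknown function of $E/\sqrt N$ and deduced a correction of order $N^{-3/2}$. A numerical fit with uniform costs gave the coefficient $-1.24(4)$. Numerically, the anomaly disappears when fractional matchings are allowed [8]. To our knowledge its existence has not been proved, and its coefficient has not been computed even heuristically.

In this paper we ask which objects take over from the polygons at length $\sqrt N$, and whether they can be summed. The answer gives the following result.

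**Theorem.** *For independent exponential costs of mean one, as $N\to\infty$ through even values,*

$$\mathcal E_N=\frac{\pi^2}{12}+\frac{e_1}{N}+\frac{e_{3/2}}{N^{3/2}}+o(N^{-3/2}),$$

$$e_{3/2}=-\pi\sqrt{\frac38}\int_0^\infty\frac{e^{x^2}\,dx}{\big[\frac\pi2+(\int_0^xe^{t^2/2}dt)^2\big]^2}=-1.1646\ldots \tag{2}$$

This value is within two standard errors of the fit in Ref. [7]. We do not treat uniform costs.

We borrow several ideas. Blossoms and their dual variables are due to Edmonds [9]. The recursion in the number of vertices and the penalty for unmatched vertices come from Wästlund [3,10,11]. Exact laws of dual variables are used in the bipartite problem by Mordant [12].

The paper is organized as follows. Section II gives the exact law of the blossoms, and Section III expresses the average cost through them. Section IV justifies the mean field approximation of their weights. Section V sums them at size $\sqrt N$, and Section VI proves the Theorem. The technical estimates are in the Appendices.

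## II. Blossoms and ears

We work with $n$ vertices and multiply all costs by $n$. Equivalently, each pair of vertices carries a Poisson process of parallel edges with intensity $dw/n$. We often use Mecke's formula [13], which turns a sum over Poisson points into an integral over an inserted point. Put

$$\mu_0=\exp(\ln^{0.7}n),\qquad A=\exp(\ln^{0.8}n),$$

and write $f\lesssim g$ for $f\le\mu_0^{O(1)}g$. Such factors are much smaller than $A=n^{o(1)}$. The letter $\delta$ denotes small positive constants.

Let a vertex $v$ pay a penalty $z_v\in[-L,L]$ if it is left exposed. We always take $L=O(\ln n)$, as Proposition 3(iv) allows. Let $\mathsf c(S)$ be the optimal cost after deleting the set $S$, and $\mathsf c=\mathsf c(\emptyset)$. Define

$$x_v=\mathsf c-\mathsf c(v)\in[-L,L],\qquad J_{ab}=\mathsf c(ab)+\mathsf c-\mathsf c(a)-\mathsf c(b),$$

with $J_{aa}=0$. We call $x_v$ the cavity field. If the optimum is perfect, deleting $v$ changes it along one alternating path and exposes one vertex, the *terminal* $T(v)$.

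A *block* is a single vertex or a blossom. A *blossom* $B$ is an odd cycle of at least three blocks joined by edges called *links*, together with an *age* $t_B>0$. Put $t_{ab}=\sum_{B\ni a,b}t_B$.

Edmonds' algorithm [9] gives a partition into blocks and potentials $y_v\le z_v$ such that $w_{ab}\ge y_a+y_b-2t_{ab}$, with equality on links. A matching is optimal exactly when it uses only tight edges, exposes only vertices with $y_v=z_v$, and has $(|B|-1)/2$ edges inside each blossom. Conversely, such data certify optimality and give $x_v\le y_v$.

An *ear* $C$ is a path of an even number of blocks joined by links. It has a marked first vertex in its first block and a marked last vertex in its last block, with potentials $C_f$ and $C_l$. Ears containing $j$ blossoms carry the measure

$$dC=\Big(\frac2n\Big)^j\prod_{\rm links}\theta(y_a+y_b-2t_{ab})\,\exp\Big\{\frac1n\sum_{a<b}\big[(y_a+y_b)_+-(y_a+y_b-2t_{ab})_+\big]\Big\}\,d\mathbf y\,d\mathbf t, \tag{3}$$

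summed over labelled structures and divided by $|C|!$. The same formula defines a measure $dK$ on blossoms with one unlabelled vertex held at potential $L$. These densities are nondecreasing in each potential. Every link has a positive end, so at least half of the vertices of an ear or a blossom are positive.

A *state* consists of an even number $\nu$ of *bulk* vertices and $\mu$ *sources* with potentials $\mathbf y\in[-L,L]^\mu$. Sources at potential $L$ are *roots*, and $m$ denotes their number. A bulk vertex has penalty $z_v=\min(L,\min_i(w_{iv}-y_i))$. This is the first point, capped at $L$, of a Poisson process of intensity $\lambda(s)=\#\{i:y_i>-s\}/n$.

Let $P_\nu(\mathbf y)$ be the probability that the bulk optimum is perfect and that $w_{ij}>y_i+y_j$ for all sources. Expectations in a state are conditioned on this event. For an even set $C$ of potentials, put

$$r(C)=\frac{\nu!}{(\nu-|C|)!\,n^{|C|}}\,\frac{P_{\nu-|C|}(\mathbf y\cup C)}{P_\nu(\mathbf y)}.$$

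For a blossom $K$ attached to a root, $r(K)$ refers to its other vertices. Let $nG'(a)$ be the mean number of vertices with $x_v>-a$, where $x_i=y_i$ for sources. Raising a source adds Poisson points at the bottom of its range, so

$$-\partial_{y_i}\ln P_\nu=G'(y_i)-\theta(y_i)/n\in[0,1]. \tag{4}$$

**Lemma 1.**

*(a) In a state, lower the penalty of a bulk vertex $v$ to $x_v$. There is a unique ear from $v$ to $T(v)$ whose potentials are the resulting cavity fields. Its law, summed over $v$ and divided by $n$, is $r(C)[\lambda(C_l)+\delta(C_l-L)]\,dC$.*

*(b) In $K_n$ with all penalties $L$, each exposed vertex is the root of a unique block. Given these blocks, the graph is in the state having them as sources. Call a root bare if its block is a single vertex. Giving a blossom to a bare root multiplies the density by $r(K)\,dK$. Turning two bulk vertices into bare roots multiplies it by $n^2r(L,L)/[(s+1)(s+2)]$, where $s$ is the number of bare roots. The same holds in the presence of further sources.*

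*(c) As $L$ grows, the sources rise at unit speed until an ear joins two of them. For each ordered pair $(i,j)$ this happens at rate $n^{-1}\theta(y_i+C_f)\theta(y_j+C_l)\,r(C)\,dC$. For $i\ne j$ there is also an empty ear, at rate $n^{-1}\theta(y_i+y_j)$. If $i,j$ lie in one block, that block grows. Otherwise the matching gains an edge.*

*Proof.* In (a) there are two optimal matchings, which differ along a path from $v$ to $T=T(v)$. Both are nearly perfect in every blossom, so the blocks met by the path form an ear. The link equations and $y_T=z_T$ determine its potentials and ages. The Jacobian is $2^j$, since each odd cycle has determinant 2. Almost surely no other equality holds.

The remaining conditions are the strict inequalities inside the ear, and that the rest has a perfect optimum once the ear joins the sources. Conversely, these conditions certify the two matchings. Their probability is $P_{\nu-|C|}(\mathbf y\cup C)$ times the exponential in Eq. (3). The links contribute $n^{-(|C|-1+j)}$, and $z_T$ contributes the bracket.

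For uniqueness, note that any vertex $a$ of the ear can be deleted by switching along tight edges, so $x_a=y_a$. Outside the ear, $x\le y$. Hence the ear is the component of $v$ in the graph $\{w_{ab}\le x_a+x_b\}$. Its blossoms are the components obtained by thresholding $x_a+x_b-w_{ab}$.

The same argument, applied to the blocks of the exposed vertices, gives (b). For (c), the bulk matching stays optimal until an alternating path between two exposed ends becomes improving. Its margin decreases only when both penalties come from sources, and it then decreases at speed 2. Apply (a), counting each ear in both orientations. ∎

Let $\beta_\ell=\int_{|K|=\ell}r(K)\,dK$, with $\beta_1=1$, and $\beta=\sum_{\ell\ge3}\beta_\ell$. Let $\mathsf G_c=\int_{|C|=c}r\,dC$, and

$$\mathsf G(a,b)=\theta(a+b)+\int\theta(a+C_f)\theta(b+C_l)\,r\,dC,\qquad \mathsf G^*(a)=\int\theta(a+C_f)\,\delta(C_l-L)\,r\,dC.$$

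Lemma 1(a) gives the sum rule

$$G'(a)=\frac1n\sum_j\mathsf G(a,y_j)+\mathsf G^*(a)\le1. \tag{5}$$

## III. An exact formula for the average cost

Let $C_{k,n}$ be the unscaled cost of the cheapest matching with $k$ edges, and $m=n-2k$. Let $L_k$ be the penalty at which the optimum acquires its $k$th edge. Let $s$ be the number of bare roots, and $H_s$ the harmonic number.

**Proposition 2.** *We have $n(\mathbb EC_{k,n}-\mathbb EC_{k-1,n-1})=H_n-H_m+\gamma(n,m)$, where, with $s$ evaluated just after $L_k$,*

$$\gamma=\mathbb E\Big[H_m-H_s+\frac{L_k}n\Big]+\gamma_\partial,\qquad 0\le\gamma_\partial\le\mathbb E\int_0^{L_k}\Big(\frac{\mathsf G(L,L)}n\mathbf 1_{s=1}+2\cdot\mathbf 1_{s=0}\Big)dL.$$

*Proof.* Put $X(L)=n^{-1}\sum_v(L+x_v)$, so that $X(0)=0$. At $L_k$ the graph $K_n-v$ has an optimum with $k-1$ edges, by convexity of the cost in the number of edges. Thus $\mathbb EX(L_k)$ is the left side.

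The derivative of $L+x_v$ is 2 if $v$ is a source or its terminal takes its penalty from a source, and 0 otherwise. Given the state, $X'$ therefore has mean $\frac2n\sum_j\mathsf G(L,y_j)$.

A bare root disappears by joining another bare root, by forming a blossom, or by joining a blossom. For $s\ge2$, Lemma 1(c) gives $-H_s$ the drift

$$\frac1n\Big[s(s-1)\Big(\frac1s+\frac1{s-1}\Big)\mathsf G(L,L)+\big(\mathsf G(L,L)-1\big)+2\!\!\sum_{j\in\rm blossoms}\!\!\mathsf G(L,y_j)\Big]=\frac2n\sum_j\mathsf G(L,y_j)-\frac1n.$$

So $X+H_s$ has drift $1/n$. For $s=1$ the first term is missing, and for $s=0$ the drift is $X'\in[2/n,2]$. These two cases produce $\gamma_\partial$. ∎

Iterating, we get

$$\mathbb EC_{k,n}=\sum_{j<k}\frac{H_{n-j}-H_{m+j}+\gamma(n-j,m+j)}{n-j}. \tag{6}$$

For $n=N$, $m=0$ the explicit part is $\sum_{a\le b\le N,\ a+b>N}1/(ab)$. By induction on $N$ this equals $\sum_{i\le N}(-1)^{i-1}/i^2$. Hence

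$$\mathcal E_N=\frac{\pi^2}{12}+\sum_{j<N/2}\frac{\gamma(N-j,j)}{N-j}+O(N^{-2}). \tag{7}$$

Call a state *regular* if $\nu+\mu=n$, it has a root, and at least a third of its sources are positive. Any other fixed fraction changes only constants. All states used in the main text are regular. Put $\mathcal K=(\nu/n)P_{\nu-2}(\mathbf y)/P_\nu(\mathbf y)$, and let $x_*$ be $\sqrt n$ divided by a large fixed power of $\mu_0$. The following estimates are proved in Appendix A.

**Proposition 3.** *Parts (i)–(iii) hold in every regular state.*

*(i) $\mathsf G(L,L)\lesssim n/\mu$ and $\mathsf G_c\lesssim1+c/\mu$.*

*(ii) $\beta_\ell\lesssim1/n$ for $3\le\ell\le x_*$. If there are at least two roots and three positive sources, then*

$$\beta\lesssim\frac1n+\frac1{\mu^2},\qquad\sum_{\ell\ge3}\min(\ell,\mu)\beta_\ell\lesssim\frac1\mu.$$

*(iii) If $m\ge\mu_0$ and $\mu L\le n\ln^{0.1}n$, then $\mathcal K\lesssim1/\min(L,1)$. Moreover, $\mathbb E\sum_b|J_{ab}|$ and the mean size of the ear of a given vertex are both $\lesssim n\mu/m^2$.*

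*(iv) Outside an event of probability $n^{-100}$, $L_k=O(\ln n)$ and $mL_k=O(n\ln\ln n)$.*

At $L_k$, the blocks of the $m+2$ roots and the augmenting ear form the *augmentation state*. Its $m$ surviving roots still obey Lemma 1(b).

**Corollary 4.** *We have $\mathbb E(L_k-L_{k-1})\lesssim1/(m+1)$ and $\gamma\lesssim1/n$. For $m\ge\sqrt n/A$, with $\beta$ taken in the augmentation state,*

$$n\gamma=\mathbb E[L_k+n\beta]+O(n^{-1/2}). \tag{8}$$

*Proof.* Given the rest, a surviving root has a blossom with probability at most $\beta$. Since $H_m-H_s\le H_m(m-s)/m$, we get

$$\gamma-\gamma_\partial\lesssim 1/n+\mathbb E\mu^{-2}.$$

Once the number of roots exceeds a fixed power of $\mu_0$, the event $s\le1$ has superpolynomially small probability. Thus $\gamma\lesssim1/n+(m+1)^{-2}$. The second difference of Eq. (6) in $k$ is then $\lesssim1/[n(m+1)]$, which proves the first claim. Also $H_m-H_s$ differs from $(m-s)/m$ by at most $H_m(m-s)(m-s-1)/m^2$, which gives Eq. (8).

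Call the *size* of a transition the number of sources after its ear is added. By (i), transitions of size at most $x\le x_*$ have total rate $\lesssim\mu x^2\mathbf 1_{\mu\le x}/n$. By (ii), $\mu\mathbf 1_{\mu\le x}$ has conditional mean $\lesssim$ the number of roots. So between two consecutive augmentations, the expected number of such transitions is $\lesssim x^2/n$. Summing over dyadic $x$ gives $\mathbb E\mu^{-2}\lesssim1/n$ in the augmentation state.

It remains to bound $\gamma_\partial$, and only stages with $\lesssim1$ roots matter. For $s=1$ the integrand is $1/n$ plus the rate at which the last bare root forms a blossom. Another root then has a blossom, and removing it costs a factor $\beta\lesssim1/n+({\rm size})^{-2}$. The expected number of these transitions is $\lesssim1$, so the same dyadic sum applies.

For $s=0$, remove one blossom and keep another. The integrand is then $\lesssim1/n+x_*^{-2}+\sum_{3\le\ell\le x_*}\beta_\ell/\ell^2\lesssim1/n$. ∎

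## IV. Mean field approximation

For a state with $m$ roots put $q=m/n$, and define $p$, $d$ and $F$ by

$$p\tanh\frac{pL}2=1-q,\qquad d=\frac{p-1-q}2,\qquad F(y)=\frac{p\,e^{dy}}{1+e^{py}}.$$

For $d=0$ this is the solution of the diluted cavity equation of Ref. [11].

**Proposition 5.** *Suppose that $m\ge n^{0.4}$, that $\mu L\le\frac12n\ln^{0.1}n$, and that at least 40% of the sources are positive. Suppose also that $\varepsilon=\mu/m^2+(\mu-m+1)/\nu\le A^{-1/2}$. Then, uniformly on $[-L,L]$,*

$$|G'(y)+(\ln F)'(y)|\lesssim\varepsilon,\qquad \Big|\ln\frac{r(y,y')}{F(y)F(y')}\Big|\lesssim\varepsilon.$$

*Proof.* Delete a bulk vertex $v$ and its partner $v'$. What remains has a perfect optimum. Let $Y$, $Y'$ and $\tau$ be the costs of putting back $v$, $v'$ and both, without the edge $vv'$. This edge is used when its cost $w$ is below $\tau$, and then $x_v=w-Y'$. So for a set $S$,

$$\mathbb P(x_v\in S)=\mathcal K\,\frac{\nu-1}\nu\,\mathbb E\int_0^{\tau_+}e^{-w/n}\,\mathbf 1_S(w-Y')\,dw,$$

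where the expectation is in the smaller state.

Only edges cheaper than $2L$ matter. Unless $v$ and $v'$ share a neighbour, $|\tau-Y-Y'|$ is at most the sum of $|J_{ab}|$ over their neighbours $a,b$. By Proposition 3(iii), we may replace the expectation by $\int_S\mathbb P(Y>t,\,Y'>-t)\,dt$.

Now regard $v,v'$ as sources at $t,-t$. On this last event, the optimum can cease to be perfect only through two of their points, at vertices $a,b$, whose heights above $x_a,x_b$ sum to less than $J_{ab}^-$. This has probability $O(n^{-2}\mathbb E\sum_{a,b}J_{ab}^2)$. Altogether, the law of $x_v$ is within total variation distance $\lesssim\varepsilon$ of the measure $(n/\nu)\,r(t,-t)\,dt$.

Let $\Omega$ be the distribution function of $|x_v|$. By Eq. (4), $-\partial_t\ln r(t,-t)=(1-q)\tilde\Omega(t)+O(\varepsilon)$, where $\tilde\Omega(t)$ is the value of $\Omega(t)$ in the state with sources $\pm t$ added. Hence $|\Omega-\mathcal T\tilde\Omega|\lesssim\varepsilon$, with

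$$\mathcal T\Omega(t)=\frac{\int_0^te^{-V}}{\int_0^Le^{-V}},\qquad V(t)=(1-q)\int_0^t\Omega.$$

The map $\mathcal T$ is monotone. It has a fixed point $\Omega_0$ with $V_0=2\ln\cosh(pt/2)$, and $V_0\le(1-\kappa)\,tV_0'$ on $[0,L]$ for $\kappa=\delta/(1+L)$. Averaging against the density proportional to $e^{-\rho V_0}$ and integrating by parts,

$$0\le\frac{\partial\ln\mathcal T(\rho\Omega_0)}{\partial\ln\rho}\le\langle\rho V_0\rangle\le(1-\kappa)\langle\rho tV_0'\rangle\le1-\kappa.$$

Suppose that $\Omega$ lies between $e^{\pm D}\Omega_0$, up to an additive error $\lesssim\varepsilon$, in all states with $j$ added pairs. Then the same holds with $j-1$ pairs, and with $D$ replaced by $(1-\kappa)D+\mu_0^{O(1)}\varepsilon$. We may start from $D=\ln(1+L)$, because every image of $\mathcal T$ lies between $t/L$ and $(1+L)t/L$.

After $\ln^3n$ steps, $|\Omega-\Omega_0|\lesssim\varepsilon$. Since $r(t,-t)$ is even, this gives the first claim. Integrating Eq. (4) gives the second, with the constant fixed by the total mass of $r(t,-t)$. ∎

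## V. Resummation of the blossoms

The *reference weight* of a structure is obtained by replacing $r$ with $\prod F(y_i)$. In the variable $u=1/(1+e^{-py})$ we have $F\,dy=e^{dy}du/u$, and $u$ ranges over $(\xi,1-\xi)$ with $\xi=(q+d)/p$. Blossoms made of a single cycle are the polygons. Omitting the exponential in Eq. (3), they contribute to $L+n\beta$ the quantity

$$\Theta(q,L)=\sum_{\ell\ \rm odd}\frac12\int\min_i(y_i+y_{i+1})_+\prod_{i=2}^\ell F(y_i)\,dy_i,\qquad y_1=y_{\ell+1}=L,$$

whose term $\ell=1$ is $L$. Let $\Theta_0(\xi)$ be the same sum with $F=1/(1+e^y)$ and $L=\ln(1/\xi-1)$. It is decreasing in $\xi$.

The scaled size and the scaled mass are

$$b=\ell/\ell_*,\qquad \ell_*=\sqrt{3n/2},\qquad\sigma_0=2q\ell_*.$$

Define $\Psi$ and $g_0$ by the convolution equations

$$\Psi=1+1*g_0*\Psi,\qquad g_0=\Psi+(b\,g_0)*\Psi. \tag{9}$$

**Lemma 6.** *Assume $|d|\le\delta q/\ln n$.*

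*(a) Let $\ell\le n/A$. Rooted polygons of size $\ell$ have reference weight $\lesssim e^{-\xi\ell/2}/(n\ell)$. Put $M=\exp(-\xi\ell/2+\mu_0^{O(1)}\ell^2/n)$. The other rooted blossoms of size $\ell$ have weight $\lesssim M\ell/n^2$, and the ears have weight $\lesssim M$.*

*(b) Let $m=\sqrt nA^{\pm O(1)}$, $|d|\le n^{-0.7}$ and $n^{0.45}\le\ell\le\sqrt nA^{O(1)}$. Average over sizes of the right parity in intervals of length $n^{0.4}$. Up to errors $O(n^{-\delta})$ in the prefactors, the reference weights are as follows.*

| Structure | Weight |
|---|---|
| Ear linked at its end to a source at $u$ | $2u\cdot\Psi(b)e^{-\sigma_0b}$ |
| Ear with last vertex at $L$ | $2\cdot q\,\Psi(b)e^{-\sigma_0b}$ |
| Rooted blossom | $3\cdot g_0(b)e^{-\sigma_0b}/(n\ell)$ |
| Rooted polygon | $3\cdot e^{-\sigma_0b}/(n\ell)$ |

*Outside a set of weight $\exp(-n^\delta)$ these structures are typical, in the sense that the empirical law of $u$ is within $O(n^{-0.02})$ of $2u\,du$.*

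The proof is in Appendix B. Equations (9) can be solved. Their formal Laplace transforms are $1/\hat\Psi=z-\hat g_0$ and $\hat g_0=\hat\Psi(1-\hat g_0')$. This is a Riccati equation for $\hat g_0$, which linearizes to $\hat\Psi'=1-z\hat\Psi$. Therefore $\Psi(b)=e^{b^2/2}$. The function $g=g_0e^{-b^2/2}$ then satisfies

$$g(b)=1+\int_0^b x\,g(x)\,e^{-x(b-x)}dx. \tag{10}$$

Appendix C shows that $g=1+O(b^2)$ at zero and $g=b^2-1+o(1)$ at infinity.

At size $\sqrt n$ the error in Proposition 5 accumulates to a nontrivial factor. We determine this factor from the fact that Lemma 1(a) describes a probability.

**Proposition 7.** *Let $\sqrt n/A\le m\le2A^2\sqrt n$, $\mu\le A^{11}\sqrt n$ and $|d|\le n^{-0.7}$, with at least half of the sources positive. Put $\sigma=(\ell_*/n)(m+\sum_ju_j)$, the sum running over all sources. Then the following hold, up to errors smaller than any fixed power of $1/A$. An ear between two roots is typical, and its scaled size has the exponential law of rate $\sigma$. Moreover,*

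$$L+n\beta=\Theta_0(\xi)+\frac32\int_0^\infty\big(g(b)e^{-\sigma b}-e^{-\sigma_0b}\big)\frac{db}b. \tag{11}$$

*Proof.* Let $R$ be a large fixed power of $A$, and consider scaled sizes up to $R^{10}$. By Proposition 5, $\ln(r/\prod F)$ changes by at most $A^{O(1)}/\sqrt n$ when a pair is added or a vertex is moved by a unit distance. It is therefore bounded by $A^{O(1)}$, so atypical structures stay negligible. On typical ones it depends only on the size, up to $O(n^{-\delta})$. Write it as $\ln f(\sigma+b)-(\sigma-\sigma_0)b-b^2/2$, with $f(\sigma)=1$.

Add to the sources a typical set of scaled size $\tau-\sigma$, where $\tau\le R$. The measure in Lemma 1(a) has mass $\nu/n$. Ears smaller than $n^{0.45}$ are negligible by Lemma 6(a). Ears of scaled size above $R^{10}/2$ have mass $O(R^{-8})$, by Proposition 3(iii). Lemma 6(b) and $\Psi=e^{b^2/2}$ then give

$$f(\tau)=\big(1+O(R^{-8})\big)\tilde f(\tau),\qquad\tilde f(\tau)=\tau\int_\tau^{R^{10}}e^{-\tau(x-\tau)}f(x)\,dx,\qquad\sigma\le\tau\le R.$$

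We show that $f$ is nearly constant. Differentiating, with $c=x-\tau$,

$$\tilde f'=\tau(\tilde f-f)+\int(1-\tau c)e^{-\tau c}f(\tau+c)\,dc\le\big(O(R^{-7})+1/\tau\big)\tilde f.$$

So $f=O(RA)$ on $[\sigma,R]$, and $\tilde f$ has total variation at most $R^3$ there.

Proposition 3(iii), in the original state, gives $\int(x-\sigma)e^{-\sigma(x-\sigma)}f\,dx\le A^{O(1)}$. For $\tau\le R/2$, the part $x>R$ of the integral in $\tilde f'$ is therefore at most $e(\tau)=A^{O(1)}(1+\tau)e^{-(\tau-\sigma)R/4}$. In the remaining part, replace $f$ by $\tilde f$ and integrate by parts:

$$|\tilde f'(\tau)|\le R^{-5}+e(\tau)+\int_0^{R-\tau}ce^{-\tau c}\,|\tilde f'(\tau+c)|\,dc.$$

For $\tau\ge\max(2,\sigma+1)$ we have $\int ce^{-\tau c+c/2}dc\le4/9$. By comparison, $|\tilde f'|=O(R^{-5}+R^3e^{-(R/2-\tau)/2})$ there. Gronwall's inequality covers the remaining interval, whose length is at most 2. Thus $|f-1|\le A^{O(1)}/R$ on $[\sigma,R/4]$.

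The law of the ear follows, its tail being controlled by Proposition 3(iii). We also obtain $\beta_\ell\simeq3g(b)e^{-\sigma b}/(n\ell)$ for $\ell\ge n^{0.45}$ and $b\le R/8$. Smaller blossoms contribute their part of $\Theta_0$, up to $O(n^{-\delta})$.

Finally, Eq. (A9) bounds the weight of $b>R/8$ by $\mu_0^{O(1)}/m$ times the flux across this size. The flux from $b>\sqrt R$ is exponentially small, by the formula just found. The flux from $b\le\sqrt R$ needs an ear of scaled size at least $R/10$, so it is at most $A^{O(1)}/\sqrt{nR}$ by Proposition 3(iii). This proves Eq. (11). ∎

## VI. The sub-sub-leading correction

We now evaluate Eq. (7), with $n=N-j$ and $m=j$. An error $o(\sqrt N)$ is allowed in $\sum_jn\gamma$. By Corollary 4 we may discard the terms with $m<\sqrt n/A$ or $n-m<n^{0.4}$. Put $m'=\min(m,n-m)$. Let $\ell$ be the number of sources of the augmentation state that are not roots.

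*a. Size of the augmentation state.* By Proposition 3(i), augmentations occur at rate $\lesssim\mu-\max|K|$, where $K$ ranges over the blocks of the roots. The stage lasts for a mean time $\lesssim1/m$. When $\mu\le2m$, Proposition 3(iii) shows that the augmenting ear contributes $\lesssim n/m$ to $\mathbb E\ell$.

Suppose $m\ge A^2\sqrt n$. At fixed $L$, Proposition 3(ii) gives $\mathbb E\sum_{|K|\ge3}\min(|K|,m)\lesssim1$. Hence

$$\mathbb E\min(\ell,m)\lesssim n/m. \tag{12}$$

Suppose $m\le A^2\sqrt n$. At fixed $L$, one blossom is present with probability $A^{O(1)}n^{-1/2}$, and two or more with probability $A^{O(1)}/n$. The corresponding augmentation rates are $\lesssim m$ and $\lesssim n$. So all roots are bare at the augmentation with probability $1-O(n^{-1/3})$. On this event, $\mathbb E\ell\lesssim n/m$.

*b. Location of $L_k$.* Put

$$\vartheta=\ln\big(F(L_k)/q\big)=\ln(1+d/q)+dL_k.$$

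Let $\mathcal G$ be the event that $\ell\le\Lambda$ and that there are at most $A^3$ blossoms. The second condition fails with negligible probability.

Adding $2i$ bare roots, or removing them if $i<0$, maps the augmentation state to that of another $k$. Its law also has mass one. We use Lemma 1(b), Proposition 5 and $|\partial_q\ln F(L)|\le L+1/(1-q)$ to get

$$\mathbb E\Big[\exp\Big(2i\vartheta-\mu_0^{O(1)}\big(|i|(\varepsilon+A^3/m)+i^2/m'\big)\Big);\ \mathcal G\Big]\le1. \tag{13}$$

For $m\le n/2$, take $i$ of order $\pm\sqrt m$. Except with negligible probability, we then have $|\vartheta|\lesssim m^{-1/2}+\Lambda/n$ on $\mathcal G$, for the choices of $\Lambda$ made below.

Monotonicity of $\Theta_0\lesssim1$ will absorb these fluctuations. Changing each argument of $\sum_{M\le j<2M}\Theta_0(j/N)$ by a relative amount $\Delta$ changes the sum by $\lesssim M\Delta+1$.

*c. The range $m\ge A^2\sqrt n$.* Put $\eta=nA/(mm')$, so that $\sum_j\eta\lesssim\sqrt N/A$. Blossoms larger than $m'/A$ contribute $\lesssim\eta$ to $n\beta$, by Proposition 3(ii). To the others we apply Proposition 5 and Lemma 6(a). If $\ell\le m'/A$ and $|\vartheta|\le1/A$, this gives

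$$|L+n\beta-\Theta(q,L)|\lesssim\varepsilon/q+\eta.$$

By Eq. (12), both $\mathbb P(\ell>m'/A)$ and the mean of $\varepsilon/q$ on the complementary event are $\lesssim\eta$.

For $m\le n/A^4$, take $\Lambda=A\sqrt n$. The probabilities of $\mathcal G^c$ sum to $\lesssim\sqrt N/A$. We have $|\Theta-\Theta_0(\xi)/p|\lesssim|\vartheta|$, and $\xi=(j/N)(1+O(|\vartheta|+1/m))$. By paragraph *b*, we may replace $n\gamma$ by $(n/N)\Theta_0(j/N)$.

For $m>n/A^4$, take $\Lambda=m'/A$ and $i=\pm1$ in Eq. (13). Adding the two inequalities shows that $|\mathbb E[\vartheta;\mathcal G]|$ and $\mathbb E[\min(\vartheta^2,|\vartheta|);\mathcal G]$ are at most $A^{O(1)}\eta$. At fixed $q$, both $\ln L$ and $p$ are smooth functions of $\vartheta$. Rescale the integration variables in $\Theta$ by $L$. The polygon bound then shows that its first two derivatives in $\vartheta$ are at most $A^{O(1)}$ for $|\vartheta|\le1/A$. Taylor's formula gives the same replacement, with a total error $A^{O(1)}$.

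*d. The range $\sqrt n/A\le m\le A^2\sqrt n$.* Take $\Lambda=A^{10}\sqrt n$. The exceptional events have probability $\lesssim A^{-9}$, and $L+n\beta\lesssim A^2$ on them. Outside them $|d|\le n^{-0.7}$ and all roots are bare.

Apply Proposition 7 first to the roots alone, and then to the augmentation state. The latter has $\sigma=\sigma_0+c$, where $c$ is exponential of rate $\sigma_0$. Averaging Eq. (11) over $c$, we may replace $n\gamma$ by $\Theta_0(j/N)+\frac32\Phi(j\sqrt{6/N})$, where

$$\Phi(\sigma)=\int_0^\infty e^{-\sigma b}\Big(\frac{\sigma g(b)}{\sigma+b}-1\Big)\frac{db}b=\int_0^\infty e^{-\sigma b}\,\frac{g(b)-1-b^2}b\,db.$$

The second form uses $\int_0^\infty g(b)e^{-\sigma b}(\sigma+b)^{-1}db=\sigma^{-2}$, which is the Laplace transform of Eq. (10). In particular $\Phi=O(\ln(1/\sigma))$ at zero and $\Phi=O(\sigma^{-2})$ at infinity.

*e. Summation.* Inserting these replacements in Eq. (7),

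$$\mathcal E_N=\frac{\pi^2}{12}+\frac1N\int_0^{1/2}\frac{\Theta_0(\xi)}{1-\xi}d\xi+\frac{\sqrt{3/8}}{N^{3/2}}\int_0^\infty\frac{g(b)-1-b^2}{b^2}db+o(N^{-3/2}). \tag{14}$$

Substitute $\xi=1/(1+e^L)$ in the first integral. The root becomes the vertex of largest potential in an unrooted polygon, and the integral becomes Eq. (1). Appendix C shows that the second coefficient is Eq. (2). This proves the Theorem. ∎

## VII. Conclusions and perspectives

The variable $t$ of the one-loop formula is the age of a blossom. At length $\sqrt N$, blossoms nested to every depth contribute at the same order as polygons. Equation (14) has the form anticipated in Ref. [7]: the tail $3/(2E^2)$ of the series is in effect multiplied by $g(b)-b^2$, with $b=E\sqrt{2/(3N)}$. This function tends to $-1$, so it is not a cutoff in the sense assumed there.

The exact formula of Section III relies on exponential costs. We expect the same $e_{3/2}$ for every smooth cost density equal to one at the origin, but we have not proved it. The Euclidean analogue of Eq. (9), which should depend on momentum, also remains open.

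## Appendix A: A priori estimates

Put $\Upsilon=\exp(\ln^{0.6}n)$ and write $f\preceq g$ for $f\le\Upsilon^{O(1)}g$. Such factors are much smaller than $\mu_0$. A state is *large* if $\mu>n/\ln n$, and *medium* if $\mu_0\le\mu\le n/\ln n$. The argument $+$ stands for $0+$.

*a. Second differences.* Fix a bulk vertex $a$. A point inserted at $b$ at a level in $(x_b,x_b+J^-_{ab})$ leaves the optimum unchanged. It becomes the only point used when $a$ is deleted. By Mecke's formula,

$$\mathbb E\sum_b\int_{x_b}^{x_b+J^-_{ab}}\lambda\le1. \tag{A1}$$

Let $I_{ab}=(x_b-J^+_{ab},x_b)$. Lowering $z_b$ to $s\in I_{ab}$ makes the optimum expose $b$ and $T(b)$, but does not affect the optimum without $a$. These two optima differ by one path, so $T(a)=T(b)=:T$.

Instead of lowering $z_b$, insert an edge $bT$ of cost $s+z_T$. The optimum becomes a perfect matching that uses this edge, and $T(a)$ is unchanged. So the new edge can be recognized, and

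$$\mathbb E\sum_b|I_{ab}\cap\mathbb R_+|\,\mathbf 1_{z_T\ge0}\le n. \tag{A2}$$

Next, let $\mu_h$ count the sources with potential at least $h$, for $h\in\{0,L\}$. We claim that

$$\mathbb E\sum_b\mathbf 1_{z_T<h}\int_{I_{ab}}\lambda\le2L+4L^2\mathcal K\mu/\mu_h. \tag{A3}$$

Let $T'$ be the partner of $T$. The case $T'=a$ contributes at most $2L$, by exchangeability, because $b$ determines $a$.

Otherwise delete $a$ and $T$, and give $T'$ a new point at level $w_{TT'}-z_T>-h$. Denote the resulting problem by primes. Its solutions extend to the original graph at extra cost $z_T$, so its optimum is perfect. Let $u$ be the partner of $a$ when $b$ is deleted from the original graph. Then

$$x'_b\le\mathsf c(a)-\mathsf c(ab),\qquad x_b\le\mathsf c'(u)-\mathsf c'(ub).$$

These inequalities say that $I_{ab}\subset(x'_b,x'_b+J'^-_{ub})$.

The new point can be recognized, as the only one used when $a$ is put back. There are $\nu$ choices of $T$, and $z_T<L$ has probability at most $2L\mu/n$. Replacing the edge by a point costs a factor $1/\mu_h$. The mean number of candidates for $u$ is at most $2L$. Equation (A1) in the primed problem now gives Eq. (A3).

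Call an edge *violating* if it is not in the optimum and $w_{ab}<x_a+x_b$. Deleting it changes none of $\mathsf c,\mathsf c(a),\mathsf c(b),\mathsf c(ab)$, and its cost exceeds $x_a+x_b-J_{ab}$. So the mean number of violating edges is at most

$$\frac2n\sum_{a,b}\mathbb E|I_{ab}\cap\mathbb R_+|. \tag{A4}$$

*b. Cavity fields.* Suppose $\mu\ge\mu_0$ and $\mu L\le n\ln^{0.1}n$, and allow $\nu+\mu\le n$. We prove by induction on $\nu$ that

$$G'(-\tau)\le O(\ln^{0.05}n)/\sqrt\tau+\mu/n\quad(\tau>0),\qquad\mathcal K\preceq1/\min(L,1). \tag{A5}$$

In the state with $\nu-2$ bulk vertices, add two sources at 0. By Jensen's inequality and the inductive hypothesis, with probability at least $1/\Upsilon$ none of their points lies below a cavity field. By Eq. (A1), a pair of their points spoils the optimum with probability $O(L/\mu)$. Raise both sources to $\min(L,1)$, at a cost $e^{-2}$, and join them by an edge cheaper than $2\min(L,1)$. This gives the bound on $\mathcal K$.

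By Eqs. (A2)–(A4), the mean number of edges with $w_{ab}<x_a+x_b$ is now $O(n)$. The constant does not grow with $\nu$, because $L^2\mathcal K/\mu=o(1)$.

The first bound in Eq. (A5) is trivial for $L\le1$. For $L>1$, the bulk optimum is perfect with probability at least $\exp(-O(n\ln^{0.1}n))$. Indeed, it suffices that all $z_v\ge1$ and that the edges cheaper than 2 form a perfect matching. So a union bound survives the conditioning: outside probability $e^{-n}$, every set of $\alpha n$ vertices spans at least $\alpha^2\tau n/4-O(n\ln^{0.1}n)$ edges cheaper than $2\tau$. Applying this to $\{v:x_v>\tau\}$ completes the induction.

*c. Ears.* We use three operations.

*Raising.* Suppose that the state obtained by adding the ear is medium. By Eqs. (4) and (A5), an end vertex can be moved into $(0,\min(L,1))$ at a cost $\preceq1$.

*Extending.* Take an ear of size $c$ and integrate Eq. (4) in its last potential, up to $L$. In Eq. (5), the terms from the ear itself are at most $c/m$ times those from the roots. Every other term, and the boundary term at $L$, continues the ear to one of those in Lemma 1(a). Their total mass is at most one, so $\mathsf G_c\le2L(1+c/m)$. For $c=2$, the same argument shows that the density of cavity fields at $t$, divided by $n$, is at least $r(t,-t)/3$.

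*Splitting.* Cut an ear into $C_1C_2$ after the last even-numbered block that contains a positive vertex. Either piece may be empty. In $C_2$ every even-numbered block is a single negative vertex, and we call such an ear *alternating*. At a cost of a factor 4, we may choose the last vertex of $C_1$ and the first vertex of $C_2$ positive.

For $\mu\ge\mu_0$ we claim

$$G'(+)\succeq1,\qquad\mathsf G(L,L)\preceq\frac n\mu,\qquad\frac\mu n\mathsf G(+,+)+\mathsf G^*(+)\succeq1. \tag{A6}$$

The first and third bounds are trivial in large states. In a medium state, deleting a matched pair shows that $\mathcal K\ge1/(2L)$. So $r(t,-t)\succeq1/L$ for $|t|<\min(L,1)$, and extending gives the first bound.

For the second, Eq. (5) gives $\mathsf G(+,L)\le3n/\mu$. Ears that leave the state medium are raised, and the others are split. One of the two pieces, together with the sources, then has at least $n/(2\ln n)$ vertices. Integrate out the other piece first, at a cost $O(\ln n)$.

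For the third, expand $G'(+)$ by Lemma 1(a) and treat the ears in the same way. This bounds every term by $\Upsilon^{O(1)}$ times the left side, except those in which $C_2$ is the long piece. After integrating out $C_1$, these are $\preceq$ the probability that the ear of a vertex is alternating and has at least $n/(2\ln n)$ vertices.

The mean number of blocks in the ear of a vertex is at most $2\mathsf G(L,L)$, by cutting it after an even number of blocks. In an alternating ear all blossoms are in odd positions. Each of their vertices has terminal $T$, with $z_T<0$, and lies on a violating edge. By Eqs. (A3) and (A4), their mean number is $\preceq n/\mu$. The probability in question is thus $\preceq1/\mu$, which is negligible beside $G'(+)$. This proves Eq. (A6).

For $\mu<\mu_0$, Eq. (5) gives $\mathsf G(L,L)\le n\lesssim n/\mu$. It remains to bound $\mathsf G_c$. If $\mu+c<\mu_0$, extend. If $\mu+c>n/\ln n$, use $\mathsf G_c\le\mathsf G(L,L)$. Otherwise, raise the last vertex and append an ear ending at an original source or at $L$. By Eq. (A6), the appended ears have mass $\succeq\mu/(\mu+c)$. The concatenations have mass at most one. This proves (i).

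*d. Blossoms.* Fix a root $o$. Raise all the potentials of $K$ and its outermost age together, and differentiate the density (3), integrated over the ages. There are two terms. The exponential gives $n^{-1}\sum_{i\ne j}\theta(y_i+y_j)$. The boundary at age zero gives a smaller block containing $o$, closed by an ear.

The density is nondecreasing in the potential of $o$, so holding $o$ at $L$ only decreases the derivative. Integrate by parts against $r$, and drop the boundary term at $L$, which has a favourable sign. For $\ell\ge3$ this gives

$$\int_{|K|=\ell}{\rm out}(K)\,r\,dK\le{\rm flux\ into\ size}\ \ell\le\sum_{\ell'<\ell}\beta_{\ell'}\frac{\ell'^2}n\sup\mathsf G_{\ell-\ell'}. \tag{A7}$$

The flux is computed with the rates of Lemma 1(c), in the state containing the smaller block. The other quantity is

$${\rm out}(K)=\sum_{i\in K-o}\Big(G'(y_i)-\frac{\theta(y_i)}n\Big)-\frac1n\sum_{i\ne j\in K}\theta(y_i+y_j).$$

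For $\mu_0\le\ell\le x_*$, Eq. (A6) gives ${\rm out}\succeq\ell$. For $\ell<\mu_0$, bound the outermost age by $L$ instead. In both cases (i) gives $\beta_\ell\lesssim n^{-1}\sum_{\ell'<\ell}\ell'\beta_{\ell'}$. Gronwall's inequality gives $\beta_\ell\lesssim1/n$.

Let ${\rm grow}(K)$ be the total rate of nonempty ears from $K$ to itself. By Eq. (5),

$${\rm out}-{\rm grow}\ge\sum_{i\in K-o}\Big[\frac1n\sum_{j\notin K}\mathsf G(y_i,y_j)+\mathsf G^*(y_i)\Big]-\frac1n\sum_{j\in K}\mathsf G(L,y_j). \tag{A8}$$

A second root cancels the last sum, except for $\mathsf G(L,L)/n$. For $\ell\ge\mu_0$, the remaining positive sources and Eq. (A6) give ${\rm out}-{\rm grow}\succeq\min(\ell,\mu)$. Now sum Eq. (A7) over $\ell>\ell_1\ge\mu_0$ against a nonincreasing function $\chi\ge0$:

$$\sum_{\ell>\ell_1}\chi(\ell)\min(\ell,\mu)\beta_\ell\preceq\text{flux from sizes}\le\ell_1\text{ to sizes }\ell>\ell_1,\text{ weighted by }\chi(\ell). \tag{A9}$$

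For $\ell_1=\mu_0$ the right side is $\lesssim n^{-1}\sup\sum_c\chi(c)\mathsf G_c$. The choices $\chi=1$ and $\chi=1/\min(\ell,\mu)$, together with (i), prove (ii).

*e. Proof of (iii).* Equations (A1), (A3) and (A5) bound $\mathbb E\sum_b|J_{ab}|$, except when $J_{ab}>0$ and $z_T=L$. In that case move a root $o$ into the bulk, and insert an edge $ob$ of cost $L+s$, with $s\in I_{ab}$. Three things then hold:

- The optimum exposes only $T$.
- Deleting $a$ exposes $o$ as well, so the new edge can be recognized.
- Deleting $o$ leaves a perfect optimum.

Exchange the labels of $o$ and $T$. The exposed vertex may have a blossom, which has relative weight $\beta$. If it has none, it is one of $m$ exchangeable roots, and the third property singles it out. So this case contributes at most $n(\beta+1/m)$.

Now consider the ear of $v$. Each of its vertices, except possibly the two ends, lies on a link $ab$ outside the optimum. This link satisfies

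$$x_a+x_b-J_{ab}<w_{ab}\le x_a+x_b+J^-_{va}+J^-_{vb}.$$

Deleting the link can change only $\mathsf c(v)$ among the costs involved, and this raises the upper bound. By Mecke's formula the mean size of the ear is $O(1+\mathbb E\sum_b|J_{ab}|)$.

*f. Proof of (iv).* We follow the method of Frieze and Sorkin [14]. Orient the edges at random, and keep the $D$ cheapest edges leaving each vertex. For a large constant $D$, union bounds give the following, outside probability $n^{-101}$.

- Every set $S$ with $|S|\le n/100$ has at least $30|S|$ out-neighbours.
- Any two disjoint sets of size at least $n/200$ are joined by an edge of cost $O(1)$.
- On every path of length $O(\ln n)$ that alternates kept edges with arbitrary edges, the cost of the former minus that of the latter is $O(\ln n)$.

For the last property, the sum over paths of length $j$ of $\exp(\text{difference}/4)$ has mean at most $nO(1)^j$, by Mecke's formula.

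From two exposed vertices we can therefore grow disjoint alternating trees that double at each step, and then join them. This gives an augmenting path of net cost $O(\ln n)$, so $L_k=O(\ln n)$. The exceptional event is negligible in our expectations, since $\mathbb EL_k^2=O(n^6)$.

Finally, the exposed vertices span no edge cheaper than $2L$. This has probability at most $\binom nme^{-m(m-1)L/n}$, which gives the second bound for $m>n/\ln n$. For smaller $m$ it follows from the first.

## Appendix B: Enumeration of ears and blossoms

*a. Upper bounds.* A *run* is a maximal sequence of single-vertex blocks in a path or a cycle, not counting a root. Its transfer operator is the kernel $\theta(u+u'-1)$ on $L^2((\xi,1-\xi),du/u)$. This maps $u$ to $u-\xi$, so its norm is at most $1-\xi$. A run of length $k$ with free ends therefore has weight $\lesssim e^{-\xi k/2}$.

Undo the ages from the outside inwards. Ageing $B$ by $t$ multiplies $\prod F$ by at most $e^{-t(|B|-1)/4}$, since half of its vertices are positive. It multiplies the exponential in Eq. (3) by at most $e^{t|B|^2/n}$. Each age integral is thus $O(1/|B|)$.

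Write the weights of paths of blocks, and of blossoms with a marked vertex, as $\psi_\ell e^{-\xi\ell/2}$ and $g_\ell e^{-\xi\ell/2}/(n\ell)$. Cut a path at its first blossom, and a blossom at the block containing its mark. This gives

$$\psi_\ell\lesssim1+\frac1n\sum_{i+j\le\ell}g_i\psi_j,\qquad g_\ell\lesssim\psi_{\ell-1}+\frac1n\sum_{i<\ell}i\,g_i\psi_{\ell-i}.$$

By induction, both are $\lesssim\exp(\mu_0^{O(1)}\ell^2/n)$. Terms containing an inner blossom carry a further factor $\ell^2/n$. This proves Lemma 6(a).

*b. Typical structures.* On $(0,1)$ the kernel is Hilbert–Schmidt. It has the positive eigenfunction $u$, with eigenvalue 1 and $\|u\|^2=1/2$. By the Perron–Frobenius theorem the rest of its spectrum lies strictly inside the unit disc.

Restriction to $(\xi,1-\xi)$ perturbs the operator by $O(\xi^{1/3})$. Pairing the identity $u\mapsto u-\xi$ with the perturbed eigenfunction gives the eigenvalue $1-2\xi(1+O(\xi^{1/4}))$. Hence, in the range of Lemma 6(b), a run of length $k\ge n^{0.1}$ between $u$ and $u'$ has weight $(2uu'+O(n^{-0.1}))e^{-2qk}$. A closed run has weight $(1+O(n^{-0.1}))e^{-2qk}$.

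In this range the bounds of paragraph *a* are at most $\exp(A^{O(1)})$. They persist if we insert a factor 2 per blossom, or a factor $\exp(\sum_Bt_B|B|/8)$. If we tilt one run by $\exp(\alpha\sum\chi(u_i))$, with $\chi$ bounded and centred under $2u\,du$, they grow by $e^{O(k\alpha^2)}$. So outside weight $\exp(-n^\delta)$ the following hold.

- There are at most $n^{0.01}$ blossoms.
- $\sum_Bt_B|B|\le n^{0.01}$.
- In each run of length at least $n^{0.1}$, the law of $u$ is within $n^{-0.02}$ of $2u\,du$.

In particular, the ages move the vertices of such runs by at most $n^{-0.09}$.

*c. Summation.* Fix the nesting, the cyclic orders and the run lengths. Suppose first that all runs are longer than $n^{0.2}$. The mean of $u$ is $2/3$, so $\sum_{i\in B}u_i\simeq2|B|/3$ in every blossom. Also $-(\ln F)'\simeq u$. The weight therefore factorizes, with total relative error $O(n^{-\delta})$, into:

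- $2e^{-2qk}$ for each open run and $e^{-2qk}$ for each closed run;
- $2/n$ for each blossom, and $3/(2|B|)$ for its age;
- $2|B|/3$ for each link or end attached to a blossom $B$;
- $u$ for a link to a source, and $F(L)\simeq q$ for a last vertex at $L$.

Call this product the model weight. In general, the true weight is at most the model weight times $A^{O(1)}$ per run shorter than $n^{0.2}$. To see this, use paragraph *a* on runs shorter than $n^{0.1}$ and on blossoms smaller than $n^{0.2}$. In larger blossoms, those runs hold a fraction $O(n^{-0.09})$ of the vertices.

Lengthening a short run by any even number up to $n^{0.3}$ lowers the model weight by at most a constant factor. So, after averaging over the total size, structures with short runs contribute a fraction $O(n^{-\delta})$.

It remains to sum the model weights by the two cuts of paragraph *a*, with the factor $e^{-2q\ell}=e^{-\sigma_0b}$ removed. Write the weight of a path as $2\Psi$, and that of a blossom with a marked free vertex as $3g_0/(2n\ell)$.

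An inserted blossom, together with the new run, then contributes $(4/3n)\,g_0$ per odd size and position. This is $g_0/\ell_*^2$ per unit size and position, and it gives the first of Eqs. (9). A marked single vertex contributes $\|u\|^2\cdot2\Psi=\Psi$, and a marked inner blossom contributes $(bg_0)*\Psi$. This gives the second. Holding the mark at $L$ replaces $\|u\|^2=1/2$ by 1, which doubles the weight. This proves Lemma 6(b).

## Appendix C: The constant $e_{3/2}$

Let $\varphi$ be the standard Gaussian density, and $S(z)=\int\varphi(x)\,dx/(z-x)$. This function is analytic and has no zeros in the upper half-plane, up to its boundary. Its expansion $z^{-1}+z^{-3}+3z^{-5}+\cdots$ is the series $\hat\Psi$. On the real axis,

$$S(x)=e^{-x^2/2}\Big(\int_0^xe^{t^2/2}dt-i\sqrt{\pi/2}\Big).$$

The function $z-1/S$ is the Stieltjes transform of the probability density $\varphi/|S|^2$, the weight of the associated Hermite polynomials [15]. Since $\hat g_0=z-1/\hat\Psi$, the moment generating function of this density is $g_0$. Hence

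$$g(b)=\int\frac{\varphi(x-b)}{|S(x)|^2}dx=b^2-1+\int\varphi(x-b)\,W(x)\,dx,$$

where $W=|S|^{-2}-x^2+2=O(x^{-2})$. This gives the asymptotics of $g$ used in Section V.

Let $\mathcal I=\int_0^\infty(g-1-b^2)b^{-2}db$. We have $g(0)=1$ and $S'=1-zS$, so

$$2\mathcal I=\int W(x)\,{\rm p.v.}\!\int\frac{\varphi(x-b)-\varphi(x)}{b^2}\,db\,dx=\int W(x)\big(x\,{\rm Re}\,S-1\big)dx.$$

On the real axis,

$$xW\,{\rm Re}\,S={\rm Re}\big[x/S-(x^3-2x)S\big],\qquad W={\rm Re}\big[S^{-2}-x^2+2\big]+2\big({\rm Im}\,S^{-1}\big)^2.$$

Both brackets are analytic in the upper half-plane and are $O(z^{-2})$ there, so they integrate to zero. Therefore

$$\mathcal I=-2\int_0^\infty\big({\rm Im}\,S^{-1}\big)^2dx=-\pi\int_0^\infty\frac{e^{x^2}dx}{\big[\frac\pi2+(\int_0^xe^{t^2/2}dt)^2\big]^2}.$$

Numerical quadrature gives $\mathcal I=-1.9018\ldots$, and $e_{3/2}=\sqrt{3/8}\,\mathcal I$ is Eq. (2).
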